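# Adapt to Surprises: The Exact Lipschitz Threshold for Small-Gain Youla Control of Uncertain Linear-Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a time-invariant, contracting, $\gamma$-Lipschitz Youla parameter can adapt to an uncertain linear plant with Gaussian noise, when $\gamma$ meets the small-gain condition. The goal is to match in steady state, without knowing the plant, a prescribed stable linear Youla parameter for each plant, such as the LQG-optimal one. We prove that this is possible to arbitrary accuracy if and only if the assignment of filters to innovation spectra has a causal $\gamma$-Lipschitz extension to all spectra. The resulting threshold can be out of reach even when the desired filter is identifiable and always satisfies the gain bound. An explicit inequality between pairs of plants determines the threshold within a factor $13\sqrt{\min(m,p)}$ for $m$ inputs and $p$ measurements, and exactly for white innovations and static filters. For a small scalar uncertainty that changes the spectrum to first order, with a nominally optimal base controller, we obtain the leading-order error in closed form. The main construction averages estimators over many time scales, which makes adaptation causal with no loss in Lipschitz constant.

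**Index Terms.** Youla parameterization, contraction, incremental gain, adaptive control, Lipschitz extension.

## I. Introduction

A nonlinear Youla controller passes the innovations of an observer through a free stable system $\mathcal Q$. For an uncertain plant, the closed loop remains contracting if the Lipschitz constant of $\mathcal Q$ is below a small-gain bound [1], [2].

Barbara, Wang, Megretski and Manchester trained such a controller on a linearized cart-pole with unknown pole mass [1, Sec. VII-D]. Across the range of masses, it nearly matched the LQG controller designed with the mass known. A linear $\mathcal Q$ with the same gain bound did not. They took this as a sign that the nonlinear controller adapts. This paper determines how much adaptation the Lipschitz bound permits.

### A. Objectives of this Paper

Let $Q_\theta$ be the linear Youla parameter one would use if the plant parameter $\theta$ were known. We address three questions.

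- **Q1, threshold:** What Lipschitz constant does one $\mathcal Q$ need in order to behave like $Q_\theta$ on every plant $\theta$?
- **Q2, loss:** How large is the unavoidable error below that constant?
- **Q3, test:** Can the threshold be read off from the plant data?

It is tempting to answer Q1 with $\max_\theta\|Q_\theta\|_\infty$, on the grounds that $\theta$ can be estimated very slowly. This is wrong. A sustained perturbation of the innovations eventually moves even a slow estimate, and the resulting change in the control counts against the Lipschitz bound.

### B. Linear vs Nonlinear Youla Parameters

Lipschitz-bounded recurrent equilibrium networks ($\gamma$RENs) [3] serve as Youla parameters for uncertain plants in [1], [2]. The evidence there for their advantage over linear parameters is numerical. The approximation theorem in [4] does not track the Lipschitz constant. In the opposite direction, Georgiou [5] showed under differentiability assumptions that linear, possibly time-varying, controllers suffice for incremental stabilization.

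Without a gain bound, adaptive controllers can approach known-parameter performance [6]. The limits established in [7]–[9] are statistical and concern what can be learned from a finite record. The limit studied here persists with unlimited data and memory.

### C. Describing Functions and Lipschitz Extension

Several of our tools are known:

- Replacing a nonlinear system by its best linear approximation for a Gaussian input is classical; see [10].
- The least distance between spectral factors is the Hellinger distance of [11], which is a transport distance between Gaussian processes [12].
- We use the invariant Kirszbraun theorem of Cavagnari, Savaré and Sodini [13]. It does not provide causality.
- At most time scales, the mean of a bounded sequence over one window predicts its mean over the next. This idea comes from selective prediction [14], [15].

We combine the last idea with a Carleson embedding to bound an incremental gain over all inputs.

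### D. Contributions & Paper Outline

Under the assumptions of Section II, our contributions are as follows.

- We characterize, up to approximation, the spectrum-dependent linear filters that contracting $\gamma$-Lipschitz systems implement on Gaussian inputs (Theorems 4 and 5).
- We deduce the exact threshold in Q1 and two-sided bounds for Q2. The bounds coincide when the innovations are decoupled from the control (Theorem 6).
- We give a test on pairs of plants for Q3. It is not exact in general, but its loss does not depend on the number of plants or their order (Example 1 and Theorem 3).
- We obtain explicit answers in two simplified settings (Theorems 1 and 2).

Table I summarizes the results. To our knowledge, the threshold has not been characterized before in any of these settings.

**Table I.** The threshold $\gamma_\star$, in the notation of Sections III and IV.

| Setting | Threshold | Theorem |
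|---|---|---|
| White innovations, static $Q_\theta$ | $\gamma_\star=\gamma_{\rm pair}$ | 1 |
| Small scalar uncertainty | $\gamma_\star\to a/v$ | 2 |
| General | $\gamma_{\rm pair}\le\gamma_\star\le13\sqrt{\min(m,p)}\,\gamma_{\rm pair}$ | 3 |
| General | Least constant of an interpolating schedule | 6 |

Section II states the problem and Section III introduces schedules. Sections IV–VI contain the results, and Section VII works through two examples. Proofs are in the Appendix.

### E. Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, with inner product $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}A^*B$. The operator and nuclear norms are $|\cdot|_{\rm op}$ and $|\cdot|_{\rm nuc}$.

Functions of frequency satisfy $F(-\omega)=\overline{F(\omega)}$, and a bare $\int$ denotes the mean over $\omega\in[-\pi,\pi]$. We set $\|F\|_2^2=\int|F|^2$ and $\|F\|_\infty=\operatorname{ess\,sup}|F|_{\rm op}$. The bounded causal filters form $\mathcal H_\infty$. For a stationary process, $\|y\|_P^2=\mathbb E|y_0|^2$.

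Let $\mathbb S$ be the set of continuous positive definite $p\times p$ spectra, with the norm $\|\cdot\|_\infty$. A *factor* of $\Phi\in\mathbb S$ is a measurable matrix function $X$ with $XX^*=\Phi$. Factors need not be square or causal. Factors of different widths are compared by adding zero columns.

## II. Problem Formulation

### A. Problem Statement

An uncertain linear plant, a linear base controller and a linear observer combine into

$$\tilde y=H_\theta d+\Delta_\theta\tilde u,\qquad z=T_\theta d+S_\theta\tilde u.\tag{1}$$

Here $\tilde y_t\in\mathbb R^p$ is the innovation, $\tilde u_t\in\mathbb R^m$ is the added control, $z$ is the performance output, and $d$ is standard Gaussian white noise. The constant $\theta$ lies in a compact set $\Theta$. Fixed loop-shaping filters can be absorbed into (1).

The loop is closed by a time-invariant Youla parameter with no other input:

$$\mathcal Q:\quad q_{t+1}=f(q_t,\tilde y_t),\qquad \tilde u_t=h(q_t,\tilde y_t).\tag{2}$$

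We make the following assumptions.

- **A1, plant:** The four blocks in (1) are stable LTI systems, continuous in $\theta$ in $\|\cdot\|_\infty$. Each $\Delta_\theta$ is strictly causal, and $H_\theta H_\theta^*\in\mathbb S$.
- **A2, targets:** The $Q_\theta$ are stable LTI systems, continuous in $\theta$ in the same norm, and each $(I-\Delta_\theta Q_\theta)^{-1}$ is stable.
- **A3, small gain:** The bound $\gamma>0$ satisfies $\kappa:=\gamma\max_\theta\|\Delta_\theta\|_\infty<1$.

With $\theta$ known, the loop would produce

$$\tilde y^\star_\theta=(I-\Delta_\theta Q_\theta)^{-1}H_\theta d,\qquad \tilde u_\theta^\star=Q_\theta\tilde y_\theta^\star.$$

Let $\Phi_\theta\in\mathbb S$ be the spectrum of $\tilde y_\theta^\star$. It is continuous in $\theta$.

### B. Definitions of Stability & Adaptation

**Definition 1 (Admissible parameters).** The class $\mathbf Q_\gamma$ consists of the systems (2), of any finite state dimension, with $f,h$ globally Lipschitz and the following two properties.

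1. *Contraction:* Equal inputs give $|q_t-q_t'|\le\beta\alpha^t|q_0-q_0'|$, for some fixed $\beta$ and $\alpha\in(0,1)$.
2. *Lipschitz bound:* Equal initial states give $\sum_{t=0}^T|\tilde u_t-\tilde u_t'|^2\le\gamma^2\sum_{t=0}^T|\tilde y_t-\tilde y_t'|^2$ for all $T$.

This class contains all $\gamma$RENs. Under A3, its members give contracting and Lipschitz closed loops by the incremental small-gain theorem [1, Prop. 2].

Contraction and the Lipschitz property of $f$ make the influence of past inputs decay geometrically. Hence a square-integrable stationary input $y$ has a causal, square-integrable, stationary response $\mathcal Qy$. Taking expectations in property 2, dividing by $T$ and letting $T\to\infty$ gives

$$\|\mathcal Qy-\mathcal Qy'\|_P\le\gamma\|y-y'\|_P\tag{3}$$

for jointly stationary $y,y'$.

Let $\mathcal U_\theta$ be the Hilbert space of square-integrable controls that are causal time-invariant functions of $H_\theta d$. By (3) and A3, the map $\tilde u\mapsto\mathcal Q(H_\theta d+\Delta_\theta\tilde u)$ has a unique fixed point $\tilde u_\theta^{\mathcal Q}\in\mathcal U_\theta$. This is the steady-state control.

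**Definition 2 (Adaptation error).** Set

$$e_\theta(\mathcal Q)=\|\tilde u_\theta^{\mathcal Q}-\tilde u_\theta^\star\|_P,\qquad \mathcal E(\gamma)=\inf_{\mathcal Q\in\mathbf Q_\gamma}\ \sup_{\theta\in\Theta}e_\theta(\mathcal Q).$$

We call the targets *optimal* if $\tilde u_\theta^\star$ minimizes $J_\theta=\|z\|_P^2$ over $\mathcal U_\theta$, as in LQG design. Orthogonality then gives the regret

$$J_\theta(\mathcal Q)-J_\theta^\star=\|S_\theta(\tilde u_\theta^{\mathcal Q}-\tilde u_\theta^\star)\|_P^2.\tag{4}$$

If $S_\theta^*S_\theta$ is also uniformly positive definite, then $\mathcal E(\gamma)=0$ says exactly that the worst-case regret can be made arbitrarily small.

## III. Spectral Schedules

An idealized adaptive parameter knows the spectrum of its input and selects a linear filter accordingly. Its incremental gain must account for changes of both the input and the filter.

**Definition 3 (Schedule).** A *schedule* assigns a filter $G_\Phi\in\mathcal H_\infty$ to every $\Phi\in\mathbb S$. It is *$\gamma$-Lipschitz* if

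$$\|G_\Phi X-G_{\Phi'}X'\|_2\le\gamma\|X-X'\|_2\tag{5}$$

for all $\Phi,\Phi'\in\mathbb S$ and all their factors $X,X'$. It *interpolates* if $G_{\Phi_\theta}=Q_\theta$ for all $\theta$.

Let $\gamma_\star$ be the least constant of an interpolating schedule, or $\infty$ if there is no finite constant. Define also the value of the convex problem

$$\mathcal D(\gamma)=\min_{G\ \gamma\text{-Lipschitz}}\ \max_\theta\|(G_{\Phi_\theta}-Q_\theta)\Phi_\theta^{1/2}\|_2.\tag{6}$$

Lemma 1 shows that both minima are attained. It also shows that, for filters $G,G'$ assigned to $\Phi,\Phi'$, condition (5) is equivalent to

$$2\int\big|\Phi^{1/2}(\gamma^2I-G^*G')\Phi'^{1/2}\big|_{\rm nuc}\le\int\operatorname{tr}\big[(\gamma^2I-G^*G)\Phi+(\gamma^2I-G'^*G')\Phi'\big].\tag{7}$$

Let $\gamma_{\rm pair}\in[0,\infty]$ be the least $\gamma$ for which all pairs $(\Phi_\theta,Q_\theta)$, $(\Phi_{\theta'},Q_{\theta'})$ satisfy (7), including those with $\theta=\theta'$. This *pair test* involves only the given data. Clearly $\gamma_{\rm pair}\le\gamma_\star$.

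## IV. Results for Simplified Settings

We begin with two settings where the answer is explicit. The statements about $\mathcal E$ use Theorem 6 below.

### A. Restricting to White Innovations

**Theorem 1.** *Assume A1–A2, and let every $\Phi_\theta$ and $Q_\theta$ be constant in frequency. Then $\gamma_\star=\gamma_{\rm pair}$. Under A3, $\mathcal E(\gamma)=0$ if and only if $\gamma\ge\gamma_{\rm pair}$.*

For $m=p=1$ and $\Phi_\theta=\sigma_\theta^2$, the test reduces to

$$|Q_\theta|\le\gamma,\qquad|\sigma_\theta Q_\theta-\sigma_{\theta'}Q_{\theta'}|\le\gamma|\sigma_\theta-\sigma_{\theta'}|.\tag{8}$$

The first inequality limits the gain of each filter. The second limits adaptation.

### B. Restricting to Small Uncertainty

Let $\Theta=[-\epsilon,\epsilon]$. Assume that A1–A2 hold near $\theta=0$ and that $H_\theta,\Delta_\theta,Q_\theta$ are continuously differentiable in $\|\cdot\|_\infty$. Suppose the observer is correct for the nominal plant and the base controller is its target, so that $\Delta_0=0$ and $Q_0=0$.

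Let $\Gamma(\omega)$ be the Hermitian solution of $\Gamma\Phi_0+\Phi_0\Gamma=\partial_\theta\Phi_\theta|_{\theta=0}$, and set

$$a=\|(\partial_\theta Q_\theta|_{\theta=0})\Phi_0^{1/2}\|_2,\qquad v=\|\Gamma\Phi_0^{1/2}\|_2.$$

These are the rates at which the desired control and the innovation spectrum change with $\theta$.

**Theorem 2.** *In this setting, suppose $a,v>0$ and fix $\gamma>0$. As $\epsilon\to0$, A3 eventually holds, and:*

1. *$\gamma_\star\to a/v$. If $\gamma>a/v$, then $\mathcal E(\gamma)=0$ for all sufficiently small $\epsilon$.*
2. *$\mathcal E(\gamma)=\epsilon\max(a-\gamma v,0)+o(\epsilon)$.*
3. *The best worst-case error among linear members of $\mathbf Q_\gamma$ is $\epsilon a+o(\epsilon)$.*

**Remark 1.** Suppose the targets are optimal and $S_0^*S_0$ is a positive constant times $I$. The latter holds for an unweighted single-input LQG design, by completion of squares. Then (4) gives

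$$\frac{\text{minimax regret over }\mathbf Q_\gamma}{\text{minimax regret over its linear members}}\ \longrightarrow\ \max\Big(1-\frac{\gamma v}{a},0\Big)^2.\tag{9}$$

The relative advantage of nonlinearity therefore persists as the uncertainty shrinks.

## V. Results for General Spectra

For colored innovations, causality can make the pair test inexact. We first show this by example and bound the loss. We then turn schedules into admissible Youla parameters.

### A. Counterexample to Exactness of the Pair Test

**Example 1.** Let $\sigma(\omega)=1+\frac12\cos\omega$. Take two scalar plants with $\Delta_\theta=0$ and

$$(\Phi_1,Q_1)=(\sigma^2,0),\qquad(\Phi_2,Q_2)=(1,1).$$

For any factors, $\|Q_2X_2-Q_1X_1\|_2=1$. Also $\|X_2-X_1\|_2\ge\|1-\sigma\|_2=1/\sqrt8$, with equality at $X_1=\sigma$, $X_2=1$. Thus $\gamma_{\rm pair}=\sqrt8$.

Suppose an interpolating schedule had this constant. Let $G$ be its value at the spectrum of the midpoint $X=(1+\sigma)/2$. Then (5) gives $\|GX\|_2\le\frac12$ and $\|GX-1\|_2\le\frac12$, which force $GX=\frac12$.

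Hence $G=1/(1+\sigma)$. This function is real and nonconstant on the unit circle, so it is not causal. Therefore $\gamma_\star>\gamma_{\rm pair}$.

### B. The Pair Test up to a Constant

**Theorem 3.** *Under A1–A2,*

$$\gamma_{\rm pair}\le\gamma_\star\le13\sqrt{\min(m,p)}\;\gamma_{\rm pair}.$$

With a single input or a single measurement, the factor is an absolute constant. In every case it is independent of the conditioning of the spectra.

### C. Realizing a Schedule

A Youla parameter sees one sample path and must estimate the spectrum from its past. It must also respect the Lipschitz bound on all inputs, including nonstationary ones that mislead the estimator. Neither requirement raises the constant.

**Theorem 4.** *Let $G$ be a $\gamma$-Lipschitz schedule, let $\mathbb K\subset\mathbb S$ be compact, and let $\varepsilon>0$. There is a finite-memory $\mathcal Q\in\mathbf Q_\gamma$ such that*

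$$\|\mathcal Qy-G_\Phi y\|_P\le\varepsilon$$

*for every zero-mean stationary Gaussian process $y$ with spectrum $\Phi\in\mathbb K$.*

The construction averages $M$ adaptive filters whose window lengths grow geometrically. Each estimates the spectrum from its preceding window. An input can mislead one of them, but it cannot produce a large excess gain in many of them at once. The excess gain of the average is $O(M^{-1/4})$, which a small rescaling removes.

## VI. Converse Results

We now show that no admissible parameter matches linear targets better than a schedule does.

**Theorem 5.** *For every $\mathcal Q\in\mathbf Q_\gamma$ there is a $\gamma$-Lipschitz schedule $G$ with the following property. If $y$ is zero-mean stationary Gaussian with spectrum $\Phi\in\mathbb S$, then $\mathcal Qy-G_\Phi y$ is orthogonal to every zero-mean variable jointly Gaussian with $y$.*

Together, Theorems 4 and 5 give the main result.

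**Theorem 6.** *Under A1–A3,*

$$\frac{\mathcal D(\gamma)}{1+\kappa}\le\mathcal E(\gamma)\le\frac{\mathcal D(\gamma)}{1-\kappa}.$$

*In particular, $\mathcal E(\gamma)=0$ if and only if $\gamma\ge\gamma_\star$. If all $\Delta_\theta=0$, then $\mathcal E(\gamma)=\mathcal D(\gamma)$.*

**Remark 2.** When $\Delta_\theta\ne0$, a nonlinear $\mathcal Q$ can alter its own input and make it non-Gaussian. Theorem 6 allows for this, so such behavior does not lower the threshold.

## VII. Worked Examples

Write $\zeta=e^{-i\omega}$ for the unit delay.

### A. Minimum-Variance Control with an Unknown Pole

Consider $x_{t+1}=\theta x_t+u_t+d_t$ with $|\theta|\le\epsilon<1$, measured state, and cost $\mathbb Ex_t^2$. Take the zero base controller and the nominal innovation $\tilde y_t=x_t-u_{t-1}$. The optimal control is $u=-\theta x$, and

$$\Delta_\theta=\frac{\theta\zeta^2}{1-\theta\zeta},\qquad Q_\theta=\frac{-\theta}{1+\theta\zeta},\qquad\Phi_\theta=|1+\theta\zeta|^2.$$

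Here $a=1$, $\Gamma=\cos\omega$ and $v=1/\sqrt2$. As $\epsilon\to0$, the gain of every target tends to zero, yet $\gamma_\star\to\sqrt2$.

The small-gain condition allows any $\gamma<(1-\epsilon)/\epsilon$. For small $\epsilon$, contracting closed loops therefore achieve arbitrarily small regret on the whole interval. For fixed $\gamma<\sqrt2$, the limit in (9) is $(1-\gamma/\sqrt2)^2$.

### B. Noise Cancellation with Unknown Signal Strength

Consider

$$\tilde y_t=w_t+n_t+\mu\tilde u_{t-1},\qquad z_t=w_t+\tilde u_t.$$

The independent white Gaussian signals $w,n$ have variances $\sigma^2-1$ and $1$, where $\sigma\in[1,\sqrt2]$. With $k=1-\sigma^{-2}$, the optimal control is $-k(w+n)$. Thus

$$Q_\theta=\frac{-k}{1-k\mu\zeta},\qquad\Phi_\theta=\sigma^2|1-k\mu\zeta|^2,$$

and the regret equals $e_\theta^2$. At $\mu=0$ we have $\sigma Q_\theta=1/\sigma-\sigma$. Applying Theorem 5 and (5) at $\sigma=1$ and $\sigma=\sqrt2$ gives

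$$\mathcal E(\gamma)\ge\tfrac12\big(1/\sqrt2-\gamma(\sqrt2-1)\big).\tag{10}$$

*1) No leakage.* Let $\mu=0$. Then (8) gives $\gamma_\star=2$, although $|Q_\theta|\le\frac12$.

At $\gamma=1$, the choice $\sigma G_{\sigma^2}=\frac12(1+1/\sqrt2)-\sigma$ satisfies (8) and extends to a schedule by Theorem 1. Its error equals the bound (10). The minimax regret is therefore exactly $\frac14(1-1/\sqrt2)^2$. The best linear filter is the constant $-(1-1/\sqrt2)$, whose worst-case regret is four times as large.

*2) Uncertain leakage.* Let $\mu\in[0,\frac45]$, so that A3 requires $\gamma<\frac54$. Every target meets this requirement, since $\|Q_\theta\|_\infty\le\frac56$. The spectrum $\Phi_\theta$ determines $\sigma$ and $k\mu$, and hence $Q_\theta$.

Nevertheless, (10) shows that every $\mathcal Q\in\mathbf Q_\gamma$ with $\gamma<\frac54$ has worst-case regret above $0.008$. No amount of memory or training removes it.

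## VIII. Conclusions

A Lipschitz bound on a Youla parameter limits both the gain of the filter it applies and the rate at which that filter can vary with the innovation spectrum. Under A1–A3, condition (5) captures both limits and gives the exact threshold for steady-state adaptation. Theorem 2 provides a mechanism for the behavior reported in [1], although we have not evaluated the threshold for that experiment.

The lower bounds apply to $\gamma$RENs of every size. The parameters constructed for the upper bounds satisfy the true Lipschitz bound, which is what small gain requires, but we have not shown that they satisfy the $\gamma$REN matrix inequality. Their memory is very long, and the results do not cover transient cost or external probing signals. We do not claim that the constant in Theorem 3 is sharp.

## Appendix

### A. Useful Lemmas

**Lemma 1.**

1. *For $G,G'\in L^2$, not necessarily causal, (5) holds for all factors of $\Phi,\Phi'$ if and only if (7) holds. The same is true if factors may have countably many columns. The case $(\Phi',G')=(\Phi,G)$ is equivalent to $\|G\|_\infty\le\gamma$.*
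2. *A $\gamma$-Lipschitz schedule is continuous from $\mathbb S$ to $L^2$.*
3. *The minimum in (6) is attained, and so is $\gamma_\star$ when finite.*

*Proof.* 1) Write $X=\Phi^{1/2}V$ and $X'=\Phi'^{1/2}V'$, where $VV^*=V'V'^*=I$. Let $W=\Phi^{1/2}(\gamma^2I-G^*G')\Phi'^{1/2}$. The quantity $\gamma^2\|X-X'\|_2^2-\|GX-G'X'\|_2^2$ equals the right side of (7) minus $2\operatorname{Re}\int\operatorname{tr}(WV'V^*)$.

Since $|V'V^*|_{\rm op}\le1$, the subtracted term is at most $2\int|W|_{\rm nuc}$. For any given $V$, equality holds with $V'=UV$, where the unitary $U$ comes from a measurable polar decomposition of $W$.

When the two pairs coincide, (7) reads $\int|W|_{\rm nuc}\le\int\operatorname{tr}W$. This holds exactly when $W\succeq0$ almost everywhere.

2) By (5) and part 1,

$$\|(G_\Phi-G_{\Phi'})\Phi^{1/2}\|_2\le2\gamma\|\Phi^{1/2}-\Phi'^{1/2}\|_2.$$

3) The closed ball of radius $\gamma$ in $\mathcal H_\infty$ is weakly compact in $L^2$, and the constraints (5) are weakly closed. By Tychonoff's theorem, the $\gamma$-Lipschitz schedules form a compact set in the product topology. The objective in (6) is lower semicontinuous on this set. For $\gamma_\star$, intersect the nested compact sets of interpolating $\gamma$-Lipschitz schedules over $\gamma>\gamma_\star$. ∎

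The next lemma is the core of Theorem 4. Let $g$ be a smooth matrix-valued function of a symmetric $n\times n$ matrix. Assume that $|g|_{\rm op}\le\gamma$, that its first two derivatives have norm at most $c$, and that

$$|g(AA^\top)A-g(BB^\top)B|\le\gamma|A-B|\tag{11}$$

for all real matrices $A,B$ of equal size with $n$ rows.

Fix integers $b\ge2$ and $M\ge1$. For $0\le j\le M+1$, partition $\{0,\dots,b^{M+1}-1\}$ into consecutive *intervals of level $j$*, each of length $b^j$. These intervals form a tree. An interval $I$ of level $1\le j\le M$ is a *follower* if it is not the first child of its parent. In that case $I^-$ denotes the preceding child. We write $\#I$ for the length of $I$, and $F_I$ for the mean of a sequence $F$ over $I$.

Given vectors $Y_k\in\mathbb R^n$, put $P_k=Y_kY_k^\top$ and define

$$U_k^j=\begin{cases}g(P_{I^-})Y_k,&k\text{ lies in a follower }I\text{ of level }j,\\0,&\text{otherwise,}\end{cases}\qquad U=\frac1M\sum_{j=1}^MU^j.$$

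**Lemma 2.** *On the set where all $|Y_k|\le R$, the map $Y\mapsto U$ has $\ell_2$ Lipschitz constant at most $\gamma+CM^{-1/4}$. The constant $C$ depends only on $c$ and $R$.*

*Proof.* Here $\|\cdot\|$ is the $\ell_2$ norm. For any sequence $F$, the differences between its means on children and on parents are orthogonal across levels. Comparing both $F_I$ and $F_{I^-}$ with the mean on their parent gives, for every interval $J$,

$$\sum_{\text{followers }I\subsetneq J}\#I\,|F_I-F_{I^-}|^2\le4\sum_{k\in J}|F_k|^2.\tag{12}$$

Set $\delta=M^{-1/4}$. Call a follower *bad* if $|P_I-P_{I^-}|>\delta$, and *good* otherwise. Since $|P_k|\le R^2$, (12) shows that the bad intervals contained in any $J$ have total length at most $\Lambda\,\#J$, where $\Lambda=1+4R^4/\delta^2$.

This implies the Carleson embedding

$$\sum_{I\text{ bad}}\#I\,|F_I|^2\le4\Lambda\|F\|^2.\tag{13}$$

To see this, let $F_k^\sharp=\max_{I\ni k}|F_I|$. The maximal intervals with $|F_I|^2>\lambda$ are disjoint, and their union is $\{k:(F_k^\sharp)^2>\lambda\}$. So the bad intervals with $|F_I|^2>\lambda$ have total length at most $\Lambda$ times the size of this set. Integrate over $\lambda$ and apply Doob's inequality $\|F^\sharp\|\le2\|F\|$.

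Now differentiate in a direction $V$. Put $D_k=Y_kV_k^\top+V_kY_k^\top$, so that $|D_k|\le2R|V_k|$. On a follower $I$ of level $j$,

$$\dot U_k^j=g(P_{I^-})V_k+g'(P_{I^-})[D_{I^-}]Y_k.$$

Split $\dot U^j=A^j+B^j$, where $A^j$ vanishes off the followers and

$$A_k^j=\begin{cases}g(P_{I^-})V_k+g'(P_{I^-})[D_I]Y_k,&I\text{ good},\\g(P_{I^-})V_k,&I\text{ bad}.\end{cases}$$

On a good interval, replacing $P_{I^-}$ by $P_I$ turns $A^j$ into the derivative of $(Y_k)_{k\in I}\mapsto(g(P_I)Y_k)_{k\in I}$. That map is $\gamma$-Lipschitz by (11). The replacement changes $A^j$ by at most $c\delta(1+2R^2)$ times the norm of $V$ on $I$. On a bad interval, $|A_k^j|\le\gamma|V_k|$. Hence

$$\|A^j\|\le\big(\gamma+c\delta(1+2R^2)\big)\|V\|.$$

The remainder satisfies $|B_k^j|\le cR\big(|D_I-D_{I^-}|+\mathbf 1_{I\text{ bad}}|D_I|\big)$. By (12) and (13),

$$\sum_{j=1}^M\|B^j\|^2\le32c^2R^4(1+\Lambda)\|V\|^2.$$

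Cauchy–Schwarz in $j$ now gives

$$\|\dot U\|\le\Big(\gamma+c\delta(1+2R^2)+cR^2\sqrt{32(1+\Lambda)/M}\Big)\|V\|.$$

Both excess terms are $O(M^{-1/4})$. The domain is convex, so this derivative bound proves the lemma. ∎

**Lemma 3.** *If $\gamma_{\rm pair}\le\gamma<\infty$, there are filters $F_\Phi$, $\Phi\in\mathbb S$, not necessarily causal, that satisfy (5), $\|F_\Phi\|_\infty\le\gamma$ and $F_{\Phi_\theta}=Q_\theta$.*

*Proof.* We use the following result [13, Thm. 2.13]. If a $\gamma$-Lipschitz map from a subset of a Hilbert space into that space has a graph invariant under a group of linear isometries, then it has a $\gamma$-Lipschitz extension to the whole space with the same invariance. Passing to a direct sum allows different domain and target spaces.

Consider the real Hilbert spaces of square-integrable matrix functions with $p$ or $m$ rows and countably many columns. By Lemma 1, the map $X\mapsto Q_\theta X$ on the factors of all the $\Phi_\theta$ is well defined and $\gamma$-Lipschitz. It commutes with right multiplication by measurable unitary-valued functions. Let $\mathbf F$ be an extension with both properties.

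The matrix $[\Phi^{1/2},0]$ is fixed by $\operatorname{diag}(I_p,-I)$. Its image therefore has the form $[F_\Phi\Phi^{1/2},0]$, which defines $F_\Phi\in L^2$. For any factor $X=\Phi^{1/2}V$, the matrix

$$\begin{bmatrix}0&V\\V^*&I-V^*V\end{bmatrix}$$

is unitary and carries $[\Phi^{1/2},0]$ to $[0,X]$. Hence $\mathbf F([0,X])=[0,F_\Phi X]$, and (5) follows. Lemma 1 gives the bound on $\|F_\Phi\|_\infty$. ∎

### B. Proof of Theorem 4

*1) A block version of the schedule.* Fix a block length $N$. For a causal filter $G$, let $\mathsf T(G)$ be the block lower-triangular Toeplitz matrix of its first $N$ impulse-response coefficients. For a positive definite $Np\times Np$ matrix $\Sigma$ with blocks $\Sigma_{st}$, define

$$\Phi[\Sigma]=\frac1N\sum_{s,t=0}^{N-1}\Sigma_{st}e^{-i(s-t)\omega}\in\mathbb S,\qquad g_0(\Sigma)=\mathsf T(G_{\Phi[\Sigma]}).$$

By Lemma 1, $g_0$ is continuous and $|g_0|_{\rm op}\le\gamma$.

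Suppose $AA^\top=\Sigma$, and let $A_t$ be the block rows of $A$. Then $X=N^{-1/2}\sum_tA_te^{-it\omega}$ is a factor of $\Phi[\Sigma]$. The block rows of $g_0(\Sigma)A$ are the first $N$ Fourier coefficients of $\sqrt N\,G_{\Phi[\Sigma]}X$. By (5) and Parseval's identity, $g_0$ satisfies (11) for matrices of full row rank.

Extend $g_0$ by zero to all symmetric matrices. Let $Z$ be a random symmetric matrix with a smooth density, compactly supported in $\{0\prec Z\prec\tau I\}$, and put $g(\Sigma)=\mathbb E\,g_0(\Sigma+Z)$. This convolution is smooth with bounded derivatives. Its values are block lower triangular, with operator norm at most $\gamma$. Appending the columns of $Z^{1/2}$ to both $A$ and $B$, and then averaging, proves (11) for all $A,B$.

*2) Choice of $N$ and $\tau$.* Let $y$ have spectrum $\Phi\in\mathbb K$. Let $\bar Y_k$ and $W_k$ be the $k$th blocks of $N$ samples of $y$ and $G_\Phi y$, and let $\Sigma_\Phi$ be the covariance of $\bar Y_k$.

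The spectrum $\Phi[\Sigma_\Phi]$ is a Fejér mean of $\Phi$, so it converges to $\Phi$ uniformly over $\mathbb K$ as $N\to\infty$. Also $\|\Phi[Z]\|_\infty\le\tau$. By continuity of the schedule and compactness, $g(\Sigma_\Phi)=\mathsf T(\tilde G)$ for a filter with $\|\tilde G-G_\Phi\|_2\to0$ uniformly over $\mathbb K$ as $N\to\infty$ and $\tau\to0$.

Writing $G_{\Phi,s}$ for the impulse-response coefficients,

$$\frac1N\mathbb E|g(\Sigma_\Phi)\bar Y_k-W_k|^2\le\|\Phi\|_\infty\Big(\|\tilde G-G_\Phi\|_2^2+\frac1N\sum_{t=0}^{N-1}\sum_{s>t}|G_{\Phi,s}|^2\Big).$$

The tails vanish uniformly because $\{G_\Phi:\Phi\in\mathbb K\}$ is compact in $L^2$. Fix $N$ and $\tau$ so that the right side is at most $(\varepsilon/3)^2$. This fixes $g$ and $c$.

*3) A periodic system.* Clip each entry of $\bar Y_k$ to $[-\ell,\ell]$, obtaining $Y_k$. Apply the map of Lemma 2, with $R=\ell\sqrt{Np}$, to successive groups of $b^{M+1}$ blocks. Multiply the output by $\gamma/(\gamma+CM^{-1/4})$.

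Clipping is $1$-Lipschitz, so the resulting system $\mathcal P$ is $\gamma$-Lipschitz on $\ell_2$. It has finite memory and period $Nb^{M+1}$. It is causal because $P_{I^-}$ uses only earlier blocks and $g$ is block lower triangular.

On a follower,

$$|U_k^j-g(\Sigma_\Phi)\bar Y_k|\le\gamma|Y_k-\bar Y_k|+\min\big(2\gamma,\,c|P_{I^-}-\Sigma_\Phi|\big)|\bar Y_k|.$$

The first term tends to zero in mean square as $\ell\to\infty$. The mean square of the second is at most

$$2\gamma c\,(\mathbb E|P_{I^-}-\Sigma_\Phi|^2)^{1/2}(\mathbb E|\bar Y_k|^4)^{1/2}.$$

Without clipping, $\mathbb E|P_{I^-}-\Sigma_\Phi|^2=O(1/b)$. This follows from the Gaussian fourth-moment formula, since $\#I^-\ge b$ and the covariance sequences have uniformly bounded $\ell_2$ norms. The effect of clipping on $P_{I^-}$ tends to zero in mean square as $\ell\to\infty$. Non-followers occupy a fraction $1/b$ of each level, and the error there is at most $\gamma|\bar Y_k|$.

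All these bounds are uniform in $\Phi\in\mathbb K$, $j$ and $M$. Choose $\ell$ and $b$ so that the root-mean-square error per sample between $U_k$ and $g(\Sigma_\Phi)\bar Y_k$, over a period, is at most $\varepsilon/3$. Since $|U_k|\le\gamma|\bar Y_k|$, we can then choose $M$ so that rescaling adds at most $\varepsilon/3$. The corresponding error between $\mathcal Py$ and $G_\Phi y$ is at most $\varepsilon$.

*4) Time invariance.* Let $\mathcal Q$ be the average of the $Nb^{M+1}$ time shifts of $\mathcal P$. It is causal, time invariant, $\gamma$-Lipschitz and of finite memory. Jensen's inequality gives $\|\mathcal Qy-G_\Phi y\|_P\le\varepsilon$. It is realized by a shift register, which is contracting, followed by a globally Lipschitz output map. Hence $\mathcal Q\in\mathbf Q_\gamma$. ∎

### C. Proof of Theorems 5 & 6

*1) Theorem 5.* Project $(\mathcal Qy)_0$ onto the closed linear span of the entries of $y_t$, $t\le0$. Since $\Phi$ is bounded above and below, the projection is $(G_\Phi y)_0$ for a causal $G_\Phi\in L^2$ determined by $\Phi$.

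Any zero-mean variable jointly Gaussian with $y$ is the sum of an element of this span and a zero-mean variable independent of $(y_t)_{t\le0}$. The residual $(\mathcal Qy-G_\Phi y)_0$ is a function of $(y_t)_{t\le0}$, so it is orthogonal to both parts.

Given factors $X,X'$, drive them with the same Gaussian white noise $w$, and set $y=Xw$, $y'=X'w$. Then $G_\Phi y-G_{\Phi'}y'$ is the orthogonal projection of $\mathcal Qy-\mathcal Qy'$ onto the closed span of $w$. Thus (3) implies (5), and Lemma 1 gives $G_\Phi\in\mathcal H_\infty$. ∎

*2) Theorem 6.* Define the open-loop error $e_\theta^\circ(\mathcal Q)=\|\mathcal Q\tilde y_\theta^\star-Q_\theta\tilde y_\theta^\star\|_P$. For the schedule $G$ of Theorem 5, orthogonality gives

$$e_\theta^\circ(\mathcal Q)\ge\|(G_{\Phi_\theta}-Q_\theta)\Phi_\theta^{1/2}\|_2.$$

Conversely, apply Theorem 4 to a minimizer of (6), with $\mathbb K=\{\Phi_\theta:\theta\in\Theta\}$. Together these show that $\inf_{\mathcal Q}\sup_\theta e_\theta^\circ(\mathcal Q)=\mathcal D(\gamma)$.

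The closed-loop difference $\xi=\tilde u_\theta^{\mathcal Q}-\tilde u_\theta^\star$ satisfies

$$\xi=\big[\mathcal Q(\tilde y_\theta^\star+\Delta_\theta\xi)-\mathcal Q\tilde y_\theta^\star\big]+\big[\mathcal Q\tilde y_\theta^\star-Q_\theta\tilde y_\theta^\star\big].$$

By (3), $|e_\theta-e_\theta^\circ|\le\kappa e_\theta$, which proves the two bounds. By Lemma 1, $\mathcal D(\gamma)=0$ exactly when $\gamma\ge\gamma_\star$. ∎

### D. Proof of Theorem 3

The cases $\gamma_{\rm pair}\in\{0,\infty\}$ are immediate. Otherwise rescale the filters, keeping the spectra fixed, so that $\gamma_{\rm pair}=1$. Take $F_\Phi$ from Lemma 3.

Let $r=\min(m,p)$ and let $\mathbb B$ be the closed unit ball of $\mathcal H_\infty$. For $G\in\mathbb B$ we have $|G(\omega)|^2\le r$. Define $G_\Phi$ to be a minimizer over $\mathbb B$ of

$$\Psi_\Phi(G)=\int|(G-F_\Phi)\Phi^{1/2}|^2\,(8r+|G|^2).$$

The last factor supplies curvature in directions where $\Phi$ is small. The following calculation proves both that a minimizer exists and that it is Lipschitz.

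Take any $G_0,G_1\in\mathbb B$ and factors $X_0,X_1$ of spectra in $\mathbb S$. Put $Z_i=F_{X_iX_i^*}X_i$. Let $(G,X,Z)$ move affinely between the two triples as $s$ runs over $[0,1]$, with dots denoting derivatives in $s$. Set

$$E=GX-Z,\qquad w=8r+|G|^2,\qquad\xi=G\dot X-\dot Z,$$

$$\varphi(s)=\int\big(w\langle E,\dot GX\rangle+|E|^2\langle G,\dot G\rangle\big).$$

At each endpoint, $2\varphi$ is the derivative of the corresponding $\Psi$ in the direction $\dot G$. Since $\dot E=\dot GX+\xi$, the integrand of $\dot\varphi$ is

$$w|\dot GX|^2+|E|^2|\dot G|^2+4\langle G,\dot G\rangle\langle E,\dot GX\rangle+w\langle\xi,\dot GX\rangle+w\langle E,\dot G\dot X\rangle+2\langle E,\xi\rangle\langle G,\dot G\rangle.$$

Put $\alpha=|\dot GX|$ and $\beta=|E||\dot G|$. Using $8r\le w\le9r$, this integrand is at least

$$8r\alpha^2-9r\alpha|\xi|+\beta^2-\beta\big(4\sqrt r\,\alpha+9r|\dot X|+2\sqrt r\,|\xi|\big).$$

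Minimizing over $\beta$ gives the lower bound

$$r\Big[8\alpha^2-9\alpha|\xi|-\big(2\alpha+\tfrac92\sqrt r\,|\dot X|+|\xi|\big)^2\Big].\tag{14}$$

If $X_0=X_1$, then (14) equals $4r\alpha^2$, so $\Psi_\Phi$ is strictly convex on $\mathbb B$. It is also $L^2$-continuous there, and $\mathbb B$ is weakly compact. A unique minimizer therefore exists. At $\Phi_\theta$ this minimizer is $Q_\theta$, which lies in $\mathbb B$ and has zero cost.

Now let $G_0,G_1$ be the minimizers for the two spectra. Optimality gives $\varphi(0)\ge0\ge\varphi(1)$. Let $A$ be the $L^2$ norm of $\alpha$ over $(s,\omega)$, and let $B=\sqrt r\,\|\dot X\|_2$. Since $\|\dot Z\|_2\le\|\dot X\|_2$, we have $\|\xi\|_2\le2B$. Integrating (14) yields

$$0\ge8A^2-18AB-\big(2A+\tfrac{13}2B\big)^2=4A^2-44AB-\tfrac{169}4B^2.$$

Hence $A\le12B$, and

$$\|G_1X_1-G_0X_0\|_2\le\int_0^1\|\dot GX+G\dot X\|_2\,ds\le13\sqrt r\,\|X_1-X_0\|_2.\qquad∎$$

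### E. Proof of Theorems 1 & 2

*1) Theorem 1.* Suppose $\gamma_{\rm pair}<\infty$. Repeat the proof of Lemma 3 with constant real matrices and constant orthogonal transformations. This gives a function $g$ on positive definite matrices with $g(\Phi_\theta)=Q_\theta$. It satisfies (11), with constant $\gamma_{\rm pair}$, for square-summable matrices of full row rank with countably many columns.

Set $G_\Phi=g(\int\Phi)$, which is static and hence causal. If $A$ lists the Fourier coefficients of a factor of $\Phi$ side by side, then $AA^\top=\int\Phi$. Parseval's identity turns (11) into (5), so $\gamma_\star=\gamma_{\rm pair}$. Theorem 6 gives the statement about $\mathcal E$. ∎

*2) Theorem 2, lower bound.* Let $L_\theta=(I+\theta\Gamma)\Phi_0^{1/2}$, so that $L_\theta L_\theta^*=\Phi_\theta+o(\theta)$. Then

$$X_\theta=\Phi_\theta^{1/2}(L_\theta L_\theta^*)^{-1/2}L_\theta$$

is a factor of $\Phi_\theta$, and $X_\theta=L_\theta+o(\theta)$ uniformly in frequency. Therefore

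$$\|X_\epsilon-X_{-\epsilon}\|_2=2\epsilon v+o(\epsilon),\qquad\|Q_\epsilon X_\epsilon-Q_{-\epsilon}X_{-\epsilon}\|_2=2\epsilon a+o(\epsilon).$$

By (5) and the triangle inequality, $\liminf\gamma_\star\ge a/v$ and $\mathcal D(\gamma)\ge\epsilon(a-\gamma v)-o(\epsilon)$.

*3) Theorem 2, upper bound.* For any factors $X,X'$ of $\Phi_\theta,\Phi_{\theta'}$,

$$\int\langle\Gamma(X+X'),X-X'\rangle=\int\operatorname{tr}\Gamma(\Phi_\theta-\Phi_{\theta'})=(2v^2+o(1))(\theta-\theta').$$

Both $\|\Gamma X\|_2$ and $\|\Gamma X'\|_2$ equal $v+o(1)$. Hence $|\theta-\theta'|\le\lambda\|X-X'\|_2$ on $\Theta$, for a constant $\lambda=1/v+o(1)$.

Let $\rho_\theta(X)$ be the $L^2$ distance from a factor $X$ to the set of factors of $\Phi_\theta$. It is $1$-Lipschitz, and it depends only on $XX^*$ by the proof of Lemma 1. Define

$$\hat\theta(X)=\operatorname{clip}_{[-\epsilon,\epsilon]}\ \inf_{\theta\in\Theta}\{\theta+\lambda\rho_\theta(X)\},\qquad\chi(X)=\operatorname{clip}_{[0,1]}\big(2-\rho_0(X)/\sqrt\epsilon\big).$$

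These have Lipschitz constants $\lambda$ and $\epsilon^{-1/2}$. On factors of $\Phi_\theta$ we have $\hat\theta=\theta$ and $\rho_0=O(\epsilon)$. So the schedule $G=\chi Q_{\hat\theta}$ interpolates for small $\epsilon$.

To check (5), we may assume by symmetry that $\chi'=\chi(X')>0$, since the left side vanishes when both cutoffs are zero. Then $X'$ is within $2\sqrt\epsilon$ of a factor of $\Phi_0$, and

$$GX-G'X'=G(X-X')+(\chi-\chi')Q_{\hat\theta}X'+\chi'(Q_{\hat\theta}-Q_{\hat\theta'})X'.$$

Since $\|Q_\theta\|_\infty=O(\epsilon)$, the three terms have norms at most $O(\epsilon)$, $O(\sqrt\epsilon)$ and $(a+o(1))\lambda$ times $\|X-X'\|_2$. Thus $\gamma_\star\to a/v$.

Multiplying an optimal interpolating schedule by $\min(1,\gamma/\gamma_\star)$ gives

$$\mathcal D(\gamma)\le\max(1-\gamma/\gamma_\star,0)\,(\epsilon a+o(\epsilon)).$$

Since $\kappa=O(\epsilon)$, Theorem 6 proves parts 1 and 2.

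For a linear $Q$, the open-loop errors at $\pm\epsilon$ are at least $(1-O(\epsilon))\|(Q-Q_{\pm\epsilon})\Phi_0^{1/2}\|_2$. Their sum is therefore at least $2\epsilon a-o(\epsilon)$, while $Q=0$ has worst-case error $\epsilon a+o(\epsilon)$. The inequality $|e_\theta-e_\theta^\circ|\le\kappa e_\theta$ proves part 3. ∎
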